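\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title[How many proximal steps?]{How Many Steps Can the Multiobjective Proximal Algorithm Take in Hilbert Spaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper deals with the existence of iterates of the vectorial proximal point algorithm for nonconvex multiobjective problems in Hilbert spaces, without compactness or weak lower semicontinuity. For objectives bounded from below, we prove that a generic initial point admits one step if they are continuous. In the unconstrained case it admits two steps if they are Fr\'echet differentiable, and infinitely many if they are of class $C^2$. The numbers one and two are exact in every infinite-dimensional Hilbert space, already for a single objective. There is a Lipschitz and G\^ateaux differentiable problem for which no initial point admits two steps, and a $C^1$ problem for which no initial point admits three, whatever the parameters are. For bounded parameters, the third step can fail everywhere for $C^{1,1}$ objectives, and the second for $C^\infty$ objectives on a convex set.
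\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The {\em proximal point algorithm} (PPA) of Bonnel, Iusem and Svaiter \cite{BIS} looks for a weak Pareto point of a vector function by solving a sequence of regularized vector problems. For a function $F:\HH\to\R^m$ on a real Hilbert space and a closed convex set $\Omega\subset\HH$, its $(k+1)$th iterate is any weak Pareto point of
\begin{equation}\label{sub}
F_k(x):=F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k\quad\mbox{on}\quad\Omega_k:=\{x\in\Omega:F(x)\preceq F(x^k)\},
\end{equation}
where $\lambda_k>0$ and $\varepsilon^k$ is a unit vector with positive entries. The analysis in \cite{BIS} is convex. Bento et al.~\cite{B18} treated locally Lipschitz objectives in finite dimensions, and Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{B24} considered them in Hilbert spaces.

In the first two settings, \eqref{sub} is solvable by weak or strong compactness. In the third, solvability is asserted in \cite[Proposition~2]{B24} on the ground that $F_k(\Omega_k)$ is closed. This may fail in infinite dimensions. For instance, take $m=1$, $\Omega=\HH=\R\oplus\ell_2$, $\lambda_0=1$, the noncritical point $x^0=0$, and
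$$
F(t,y):=\exp(-t)+\exp\Big(-\sum_{n\ge1}\frac{n}{n+1}\,y_n^2\Big).
$$
Then \eqref{sub} has no solution: any $y\ne0$ is improved by shifting its coordinates to the right, and $y=0$ is improved by a small multiple of the second basis vector.

One may hope to avoid this difficulty by choosing another initial point. Indeed, a scalar proximal subproblem is solvable for a residual set of centers. This classical fact belongs to the line of work of Stechkin \cite{St}, Asplund \cite{As}, Baranger \cite{Ba}, Ekeland and Lebourg \cite{EL}, and Borwein and Preiss \cite{BP}; see also the survey \cite{Co}. These results, however, concern a single step. The center $x^1$ of the second subproblem is produced by the first, and all its possible values may lie in the exceptional meager set. We are thus led to the following question, which to our knowledge has not been considered even for $m=1$: {\em how many steps can the PPA be guaranteed to take if the initial point is chosen as well as possible?}

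Our purpose is to show that the answer is {\em one, two, or infinitely many}. For objectives bounded from below on an infinite-dimensional space, it is given by the table
\begin{center}
\begin{tabular}{llc}
objectives & $\Omega$ & steps\\ \hline
continuous, or even Lipschitz and G\^ateaux differentiable & $\HH$ & $1$\\
Fr\'echet differentiable, or even $C^{1,1}$ & $\HH$ & $2$\\
$C^2$ & $\HH$ & $\infty$\\
continuous, or even $C^\infty$ & convex & $1$
\end{tabular}
\end{center}
Each line holds for arbitrary given parameters. For every problem in the larger class, a {\em residual} set of initial points admits the stated number of steps. When this number is finite, there is a problem in the smaller class for which {\em no} initial point admits one more step, however the weak Pareto points are selected.

Several of our tools come from earlier work. The second step is obtained by squeezing a convex function under a differentiable one, a device familiar from \cite{BP,EL}. The counterexamples are variational relatives of Godunov's differential equation without solutions \cite{Go}. From the constructions of Shkarin \cite{Sh} and of H\'ajek and Johanis \cite{HJ} we borrow three ideas: one coordinate serves as a clock, copies of one obstruction are spread over a dense set of times, and functions are truncated by the norms of tails. Those constructions concern general vector fields that are not locally Lipschitz. The obstruction used here is different, since it has to work for Lipschitz gradients and cannot act before the third step.

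We proceed as follows. Section~\ref{sec2} collects notation and tools of variational analysis. Section~\ref{sec3} describes the algorithm and relates its steps to scalar problems. The existence theorems are proved in Section~\ref{sec4}, and their sharpness in Section~\ref{sec5}.

\section{Multiobjective optimization and variational principles}\label{sec2}

For $a,a'\in\R^m$, we write $a\preceq a'$ if $a_i\le a_i'$ for all $i$, and $a\prec a'$ if $a_i<a_i'$ for all $i$. A point $z$ of a set $A$ is a {\em weak Pareto point} of $F$ on $A$ if no $y\in A$ satisfies $F(y)\prec F(z)$. The set of these points is denoted by ${\rm argmin}_w\{F(y):y\in A\}$. We put $s_+:=\max\{s,0\}$ and write $B(x,r)$ for open balls. Throughout, $\Omega$ is a nonempty, closed, and convex subset of a real Hilbert space $\HH$.

We call $g:\HH\to\R$ {\em upper differentiable} if the Fr\'echet subdifferential of $-g$ (see \cite{Mo}) is nonempty everywhere, i.e., if for every $z$ there is $\xi\in\HH$ with
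$$
g(y)\le g(z)+\langle\xi,y-z\rangle+o(\|y-z\|).
$$
This class contains the Fr\'echet differentiable and the continuous concave functions, and it is stable under finite sums and minima.

A set is {\em residual} if its complement is meager. By the Banach category theorem \cite[Chapter~16]{Ox}, a subset $E$ of a metric space is residual provided that
\begin{equation}\label{cat}
\begin{array}{c}
\mbox{every nonempty open set $V$ contains a nonempty}\\
\mbox{open set $U$ such that $U\setminus E$ is meager.}
\end{array}
\end{equation}

We need the following form of the {\em Borwein--Preiss variational principle} \cite{BP}.

\begin{theorem}\label{thBP}
Let $\varphi:\Omega\to\R$ be continuous and bounded from below, and let $\delta>0$. Then there are $z,w\in\Omega$ such that $\varphi(z)\le\inf_\Omega\varphi+\delta$, $\|w-z\|\le1$, and $z$ minimizes $\varphi+\delta\|\cdot-w\|^2$ on $\Omega$.
\end{theorem}
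\begin{proof}
Apply \cite[Theorem~2.5.2]{BZ} in the complete metric space $\Omega$ to a $\delta/2$-minimizer, with the squared distance as gauge and the weights $2^{-i-1}\delta$, $i\ge0$. This gives $z,w_i\in\Omega$ such that $\varphi(z)\le\inf_\Omega\varphi+\delta/2$, $\|w_i-z\|\le1$, and $z$ minimizes $\varphi+\delta\sum_i2^{-i-1}\|\cdot-w_i\|^2$. The last sum differs by a constant from $\|\cdot-w\|^2$, where $w:=\sum_i2^{-i-1}w_i\in\Omega$.
\end{proof}

Let $g:\HH\to\R$ be continuous and bounded from below, and put
$$
g_x:=g+\tfrac12\|\cdot-x\|^2,\qquad \Psi_g(x):=\sup_{y\in\Omega}\big\{\langle x,y\rangle-\tfrac12\|y\|^2-g(y)\big\},\qquad x\in\HH.
$$
The function $\Psi_g$ is convex and satisfies $\Psi_g\le\frac12\|\cdot\|^2-\inf g$, so it is Lipschitz on bounded sets. Denote by $G(g)$ the set of $x\in\Omega$ for which all minimizing sequences of $g_x$ on $\Omega$ converge in norm to one point $P_g(x)$. This point then minimizes $g_x$ on $\Omega$. The next fact is classical; cf.~\cite{As,AR}.

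\begin{proposition}\label{prAR}
A point $x\in\Omega$ belongs to $G(g)$ if and only if $\Psi_g$ is Fr\'echet differentiable at $x$, and then $P_g(x)=\nabla\Psi_g(x)$. Consequently, $G(g)$ is a $G_\delta$ set on which $P_g$ is continuous.
\end{proposition}
\begin{proof}
With $\Gamma:=g_x-\inf_\Omega g_x$, we have
$$
\Psi_g(x+d)-\Psi_g(x)=\sup_{y\in\Omega}\{\langle d,y\rangle-\Gamma(y)\}.
$$
If $\Psi_g$ has the Fr\'echet gradient $z$ at $x$, it follows that $s\|y-z\|\le\Gamma(y)+o(s)$ as $s\downarrow0$, uniformly in $y\in\Omega$. Hence minimizing sequences converge to $z$. Conversely, let $x\in G(g)$, $z=P_g(x)$, and $r>0$. Since $\Gamma$ grows at least quadratically at infinity, there is $c>0$ with $\Gamma(y)\ge c\|y-z\|$ for all $y\in\Omega\setminus B(z,r)$. Thus $0\le\Psi_g(x+d)-\Psi_g(x)-\langle d,z\rangle\le r\|d\|$ for $\|d\|\le c$. Finally, the points of Fr\'echet differentiability of a continuous convex function form a $G_\delta$ set on which its gradient is continuous; see \cite[Chapters~1 and~2]{Ph}.
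\end{proof}

\begin{lemma}\label{ledense}
The points $x\in\Omega$ for which there are $z\in\Omega$ and $\delta>0$ with
\begin{equation}\label{growth}
g_x(y)\ge g_x(z)+\delta\|y-z\|^2\quad\mbox{for all }y\in\Omega
\end{equation}
are dense in $\Omega$. In particular, $G(g)$ is residual in $\Omega$.
\end{lemma}
\begin{proof}
Fix $\bar x\in\Omega$ and $\delta\in(0,1/8]$, and apply Theorem~\ref{thBP} to $\varphi:=g+(\frac12-2\delta)\|\cdot-\bar x\|^2$. Since $\frac14\|z-\bar x\|^2\le g(\bar x)-\inf g+1$, the points $z$ and $w$ stay bounded as $\delta\downarrow0$. Hence $x:=(1-4\delta)\bar x+2\delta w+2\delta z\in\Omega$ tends to $\bar x$. The function $g_x$ differs by a constant from $(\varphi+\delta\|\cdot-w\|^2)+\delta\|\cdot-z\|^2$, which gives \eqref{growth}.
\end{proof}

\section{The proximal point algorithm and its runs}\label{sec3}

\subsection{The algorithm}

From now on, $F=(f_1,\ldots,f_m):\HH\to\R^m$ is continuous and its components are bounded from below. The {\em parameters} are numbers $\lambda_k>0$ and vectors $\varepsilon^k\succ0$ of Euclidean norm one, $k\ge0$. For $x\in\Omega$, put
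$$
S_k(x):={\rm argmin}_w\Big\{F(y)+\frac{\lambda_k}{2}\|y-x\|^2\varepsilon^k\;:\;y\in\Omega,\ F(y)\preceq F(x)\Big\}.
$$

\noindent{\bf Algorithm (vectorial PPA)}\\[0.5ex]
{\em Initialization}: Pick a point $x^0$ of $\Omega$.\\[0.5ex]
{\em Iterative step}: Given $x^k$, select any $x^{k+1}\in S_k(x^k)$.

\begin{definition}
Let $N\in\{1,2,\ldots,\infty\}$. A {\em run of $N$ steps} is a sequence of points of $\Omega$ with $x^{k+1}\in S_k(x^k)$ for $0\le k<N$. The set of initial points $x^0$ of all such runs is denoted by $E_N$.
\end{definition}

In \cite{B24} the algorithm also stops at Pareto critical points. This makes no difference here: stopping cannot harm the existence theorems, and the problems in Theorems~\ref{thneg} and~\ref{thcon} have no critical points.

\begin{remark}\label{reasy}
Every minimizer on $\Omega$ of
$$
y\mapsto\max_i\frac{f_i(y)-f_i(x)}{\lambda_k\varepsilon_i^k}+\frac12\|y-x\|^2
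$$
belongs to $S_k(x)$. Therefore $E_\infty=\Omega$ if the $f_i$ are weakly lower semicontinuous, in particular if they are quasiconvex or $\dim\HH<\infty$. The same holds if the $\nabla f_i$ are $L$-Lipschitz and $\lambda_k\varepsilon^k_i>L$ for all $i$ and $k$, since the above function is then strongly convex.
\end{remark}

\subsection{Reduction to scalar problems}

The max-function in Remark~\ref{reasy} is nonsmooth and depends on the center $x$. Locally, both drawbacks can be removed by the usual log-sum-exp smoothing.

\begin{proposition}\label{prscal}
Let $\bar x\in\Omega$ and $\bar x\notin S_k(\bar x)$. Then there are a relatively open set $U\subset\Omega$ containing $\bar x$ and a continuous function $g:\HH\to\R$, bounded from below, such that
$$
{\rm argmin}_\Omega\,g_x\subset S_k(x)\quad\mbox{for all }x\in U.
$$
If all the $f_i$ are upper differentiable, or of class $C^2$, then so is $g$.
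\end{proposition}
\begin{proof}
Put $d:=\lambda_k\varepsilon^k$. By the assumption, there are $\bar y\in\Omega$ and $\gamma>0$ with
$$
F(\bar y)+\big(\tfrac12\|\bar y-\bar x\|^2+2\gamma\big)d\prec F(\bar x).
$$
Define $g:=\sigma\circ F$, where
$$
\sigma(a):=\frac\gamma m\log\sum_{i=1}^m\exp\Big(\frac m\gamma\cdot\frac{a_i-f_i(\bar x)}{d_i}\Big),\qquad a\in\R^m.
$$
The function $\sigma$ is smooth and strictly increasing in each variable. Hence $g$ is bounded from below and inherits the stated regularity. Moreover,
$$
\sigma(a+sd)=\sigma(a)+s,\qquad 0\le\sigma(a)-\max_i\frac{a_i-f_i(\bar x)}{d_i}\le\gamma.
$$
Thus $\bar x$ belongs to the relatively open set
$$
U:=\{x\in\Omega\;:\;g_x(\bar y)<-\gamma,\ F(\bar x)-\gamma d\prec F(x)\}.
$$
Let $x\in U$, and let $z$ minimize $g_x$ on $\Omega$. Then $g(z)\le g_x(\bar y)<-\gamma$, and so $F(z)\prec F(\bar x)-\gamma d\prec F(x)$. Since $g_x=\sigma\circ(F+\frac12\|\cdot-x\|^2d)$, the point $z$ is weakly Pareto for $F+\frac12\|\cdot-x\|^2d$ on all of $\Omega$. Therefore $z\in S_k(x)$.
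\end{proof}

The counterexamples rely on a necessary condition that covers all weak Pareto selections at once.

\begin{definition}
Let $g$ be a real function on a Hilbert space $X$, let $x\in D\subset X$, and let $b>0$. A point $z\in D$ is a {\em $b$-step of $g$ from $x$ in $D$} if
\begin{equation}\label{step}
g(z)\le g(w)+\frac b2\big(\|w-x\|^2-\|z-x\|^2\big)_+\quad\mbox{for all }w\in D.
\end{equation}
We omit the words ``in $D$'' when $D=X$.
\end{definition}

\begin{proposition}\label{prstep}
{\rm(a)} If $F=(f,\ldots,f)$ and $\lambda_k\le b$, then every $z\in S_k(x)$ is a $b$-step of $f$ from $x$ in $\Omega$.

{\rm(b)} If $z$ is a $b$-step of $g$ from $x$ and $g$ is G\^ateaux differentiable at $z$, then $\nabla g(z)=\mu(x-z)$ for some $\mu\in[0,b]$.
\end{proposition}
\begin{proof}
(a) Suppose that $w\in\Omega$ violates \eqref{step} for $f$. Then $f(w)<f(z)\le f(x)$, so $w$ is feasible for the subproblem. Since $0<\lambda_k\varepsilon^k_i\le b$, it is strictly better than $z$ in every component, which is impossible.

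(b) Taking $w=z+sd$ and letting $s\downarrow0$, we get
$$
\langle-\nabla g(z),d\rangle\le b\langle z-x,d\rangle_+=\max_{0\le\mu\le b}\langle\mu(z-x),d\rangle\quad\mbox{for all }d\in X.
$$
The claim follows from the separation theorem.
\end{proof}

\section{Existence analysis}\label{sec4}

In this section the parameters are fixed and arbitrary.

\subsection{Continuous case}

We begin with the vectorial form of the classical one-step result.

\begin{theorem}\label{th1}
The set $E_1$ is residual in $\Omega$.
\end{theorem}
\begin{proof}
We verify \eqref{cat} in $\Omega$. If $x\in S_0(x)$ for all $x\in V$, then $V\subset E_1$. Otherwise Proposition~\ref{prscal} gives a nonempty relatively open set $U\subset V$ and a function $g$ with $U\cap G(g)\subset E_1$, and Lemma~\ref{ledense} applies.
\end{proof}

\subsection{Differentiable case}

The range of $P_g$ can be nowhere dense even for $g\in C^{1,1}$, so Theorem~\ref{th1} cannot simply be iterated. Instead, we perturb the first subproblem by the convex function that governs the second.

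\begin{proposition}\label{prtwo}
Let $\Omega=\HH$, and let $g,h:\HH\to\R$ be continuous and bounded from below. If $g$ is upper differentiable, then $\{x\in G(g):P_g(x)\in G(h)\}$ is a dense $G_\delta$ subset of $\HH$.
\end{proposition}
\begin{proof}
The set is $G_\delta$ by Proposition~\ref{prAR}. To prove its density, fix $\bar x\in\HH$ and choose $c>0$ with $\Psi_h\le\|\cdot-\bar x\|^2+c$. For $\delta\in(0,1/12]$, we have
$$
\varphi:=g+\big(\tfrac12-2\delta\big)\|\cdot-\bar x\|^2-\delta\Psi_h\ \ge\ \tfrac14\|\cdot-\bar x\|^2+\inf g-c.
$$
Let $z$ and $w$ be given by Theorem~\ref{thBP}, and let $v$ be a subgradient of $\Psi_h$ at $z$. Since $\varphi(z)\le\varphi(\bar x)+\delta$ and $\Psi_h$ is Lipschitz on bounded sets, the vectors $z,w,v$ stay bounded as $\delta\downarrow0$. Hence
$$
x:=(1-4\delta)\bar x+2\delta w+2\delta z+\delta v
$$
tends to $\bar x$. The function $g_x$ differs by a constant from
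$$
\big(\varphi+\delta\|\cdot-w\|^2\big)+\delta\|\cdot-z\|^2+\delta\big(\Psi_h-\langle v,\cdot\rangle\big),
$$
and each of these three summands is minimized at $z$. Therefore, for all $y\in\HH$,
\begin{equation}\label{squeeze}
g_x(y)-g_x(z)\ge\delta\|y-z\|^2+\delta\big(\Psi_h(y)-\Psi_h(z)-\langle v,y-z\rangle\big),
\end{equation}
where both terms on the right are nonnegative. The first term shows that $x\in G(g)$ and $P_g(x)=z$.

By upper differentiability, the left-hand side of \eqref{squeeze} is at most $\langle\xi,y-z\rangle+o(\|y-z\|)$ for some $\xi$. As it is nonnegative, $\xi=0$. The second term on the right is thus $o(\|y-z\|)$, i.e., $\Psi_h$ is Fr\'echet differentiable at $z$. Proposition~\ref{prAR} gives $z\in G(h)$.
\end{proof}

\begin{theorem}\label{th2}
Let $\Omega=\HH$, and let $f_1,\ldots,f_m$ be Fr\'echet differentiable, or merely upper differentiable. Then $E_2$ is residual in $\HH$.
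\end{theorem}
\begin{proof}
We again verify \eqref{cat}. If $x\in S_0(x)$ for all $x\in V$, take $x^1=x^0$ and apply Theorem~\ref{th1} with the parameters $\lambda_1,\varepsilon^1$. Otherwise Proposition~\ref{prscal} gives a nonempty open set $U_0\subset V$ and an upper differentiable function $g$ such that $P_g(x)\in S_0(x)$ for all $x\in U_0\cap G(g)$.

If $P_g(x)\in S_1(P_g(x))$ for all these $x$, then $U_0\cap G(g)\subset E_2$, and we are done. In the remaining case, there is $\bar x\in U_0\cap G(g)$ such that $\bar z:=P_g(\bar x)\notin S_1(\bar z)$. Proposition~\ref{prscal} now gives an open neighborhood $U_1$ of $\bar z$ and a function $h$ such that $S_1$ is nonempty on $U_1\cap G(h)$. By the continuity of $P_g$, there is an open neighborhood $U\subset U_0$ of $\bar x$ with $P_g(U\cap G(g))\subset U_1$. Every $x\in U\cap G(g)$ with $P_g(x)\in G(h)$ then lies in $E_2$. Hence $U\setminus E_2$ is meager by Proposition~\ref{prtwo}.
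\end{proof}

\subsection{Twice continuously differentiable case}

The next theorem requires no relation between the parameters and the size of the Hessians.

\begin{theorem}\label{thinf}
Let $\Omega=\HH$, and let $F$ be of class $C^2$. Then $E_N$ contains a dense open set for every finite $N$, and $E_\infty$ is residual in $\HH$.
\end{theorem}
\begin{proof}
The proof consists of two steps.\\[0.5ex]
{\it Step}~1 ({\em Open local selections}) We claim that, for each $k$, every nonempty open set $V$ contains a nonempty open set on which $S_k$ has a selection that is a continuous and open mapping. If $x\in S_k(x)$ on $V$, take the identity. Otherwise, after shrinking $V$, Proposition~\ref{prscal} gives $g\in C^2$ with ${\rm argmin}\,g_x\subset S_k(x)$ on $V$.

By Lemma~\ref{ledense}, there are $x\in V$, $z$, and $\delta$ satisfying \eqref{growth}. For $T:=I+\nabla g$ this gives $T(z)=x$ and $T'(z)\ge2\delta I$. Choose $r>0$ with $T'\ge\delta I$ on $B:=B(z,r)$. Then $T$ is strongly monotone on $B$, and by the inverse function theorem it maps $B$ homeomorphically onto an open set. Let
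$$
x'\in V\cap T(B)\cap B(x,\delta r),\qquad z':=(T|_B)^{-1}(x').
$$
The function $g_{x'}$ is convex on $B$ and $\nabla g_{x'}(z')=0$, so $z'$ minimizes it on $B$. For $y\notin B$, we get from \eqref{growth} that
$$
g_{x'}(y)-g_{x'}(z)\ge\delta\|y-z\|^2-\langle x'-x,y-z\rangle\ge0.
$$
Thus $z'$ is a global minimizer of $g_{x'}$, and $x'\mapsto z'$ is the required selection.\\[0.5ex]
{\it Step}~2 ({\em Composition}) A maximal disjoint family of the open sets from Step~1 yields a dense open set $O_k$ and a continuous open selection $\pi_k:O_k\to\HH$ of $S_k$. Let $\Pi_0$ be the identity on $W_0:=\HH$, and define
$$
W_{k+1}:=\Pi_k^{-1}(O_k),\qquad\Pi_{k+1}:=\pi_k\circ\Pi_k\ \mbox{ on }W_{k+1}.
$$
The preimage of a dense open set under a continuous open mapping is open and dense in its domain. By induction, each $W_k$ is open and dense in $\HH$, and each $\Pi_k$ is continuous and open. Setting $x^k:=\Pi_k(x^0)$ shows that $W_N\subset E_N$ and $\bigcap_NW_N\subset E_\infty$.
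\end{proof}

\section{Sharpness analysis}\label{sec5}

Put $b_0:=1/20$ and $a_n:=n/(n+1)$. In this section, a {\em step of a function} means a $b_0$-step. We first construct separate functions for the consecutive steps, and then merge them into one objective.

\subsection{Building blocks}

Let $X$ be the Hilbert space of square-summable sequences $z=(z_n)_{n\ge1}$ of vectors of the Euclidean plane $(\R^2,|\cdot|)$. Put $e:=(1,1)/\sqrt2$, and let $e^n\in X$ have $e$ in position $n$ and zeros elsewhere. Consider the open cone $K:=\{\zeta\in\R^2:\langle e,\zeta\rangle>|\zeta|/2\}$ and the sets
\begin{align*}
Y&:=\{z\in X:z_n\notin K\mbox{ for all large }n\},\\
Z&:=\{z\in X:\langle e,z_n\rangle\le0\mbox{ for all large }n\}.
\end{align*}
The set $Z$ will be a dead end. A nonsmooth function can force every point into it in one step. Smooth functions cannot, by Proposition~\ref{prtwo}, but they can do so in two steps, by way of $Y$.

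Let $\mathcal S$ be the class of bounded functions on $X$ with a bounded Lipschitz gradient. A bounded function $g$ belongs to $\mathcal S$ if, for some $M$,
\begin{equation}\label{second}
|g(z+d)+g(z-d)-2g(z)|\le M\|d\|^2\quad\mbox{for all }z,d\in X.
\end{equation}
Indeed, both functions $\frac M2\|\cdot\|^2\pm g$ are then locally bounded and midpoint convex, hence continuous and convex. This implies that $g$ has a Lipschitz gradient \cite{LL}, which is bounded by Taylor's formula.

\begin{lemma}\label{le3}
There is $g_3\in\mathcal S$ that has no step from any point of $Z$.
\end{lemma}
\begin{proof}
Split the positive integers into infinite sets $I_1,I_2,\ldots$, and put
$$
Q_l(z):=\sum_{n\in I_l}a_n\langle e,z_n\rangle_+^2,\qquad g_3(z):=\sum_{l\ge1}4^{-l}\exp\big(-4^lQ_l(z)\big).
$$
Along a line with direction $d$, the function $Q_l$ is $C^{1,1}$, with $(Q_l')^2\le4c_lQ_l$ and $|Q_l''|\le2c_l$ a.e., where $c_l:=\sum_{n\in I_l}|d_n|^2$. The second derivative $\exp(-4^lQ_l)(4^l(Q_l')^2-Q_l'')$ of the $l$th term is therefore at most $4c_l$ in modulus. This gives \eqref{second} with $M=4$.

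Suppose that $z$ is a step from $x\in Z$. Choose $l$ such that $\langle e,x_n\rangle\le0$ for all $n\in I_l$. Assume first that $s:=\langle e,z_n\rangle>0$ for some $n\in I_l$. Take $s'\in(\sqrt{a_n}\,s,s)$ and $w^j:=z-se^n+s'e^j$. As $j\to\infty$ in $I_l$,
\begin{align*}
\|w^j-x\|^2-\|z-x\|^2&\to(s')^2-s^2+2s\langle e,x_n\rangle<0,\\
Q_l(w^j)-Q_l(z)&\to(s')^2-a_ns^2>0.
\end{align*}
The other terms of $g_3$ do not change, so this contradicts \eqref{step}. Hence $Q_l(z)=0$. Now test \eqref{step} with $z+2^{-l}e^j$ and let $j\to\infty$ in $I_l$. We obtain $1-\exp(-1)\le b_0/2$, which is false.
\end{proof}

To turn coordinatewise sums into bounded functions, we adapt the truncation by tails from \cite{HJ,Sh}. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\rho_n(z):=\sum_{j\ge n}|z_j|^2$.

\begin{lemma}\label{lecut}
Let $\phi:\R^2\to[0,\infty)$ have an $L$-Lipschitz gradient, and let $\phi(0)=0$. Then
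$$
\widehat\phi(z):=\sum_{n\ge1}\chi(\rho_n(z))\,\phi(z_n)
$$
belongs to $\mathcal S$. Moreover, if $\rho_N(z)<1$, then there is a smooth nonincreasing function $\Theta$ such that
\begin{equation}\label{tail}
\widehat\phi(w)=\Theta(\rho_N(w))+\sum_{n\ge N}\phi(w_n)
\end{equation}
whenever $\rho_N(w)<1$ and $w_n=z_n$ for all $n<N$.
\end{lemma}
\begin{proof}
We have $|\nabla\phi(\zeta)|\le L|\zeta|$ and $\phi(\zeta)\le L|\zeta|^2/2$. Along a line with direction $d$, the $n$th term has a locally Lipschitz derivative, and its second derivative equals a.e.
$$
\big(\chi''(\rho_n)(\rho_n')^2+\chi'(\rho_n)\rho_n''\big)\phi_n+2\chi'(\rho_n)\rho_n'\phi_n'+\chi(\rho_n)\phi_n'',
$$
where $\phi_n$ stands for $\phi$ of the $n$th coordinate. Both the term and this expression vanish unless $\rho_n<2$. At a given point, the indices with $\rho_n<2$ form a tail of squared norm less than $2$. For these indices $|\rho_n'|\le3\|d\|$ and $|\rho_n''|\le2\|d\|^2$, while the sums over them satisfy
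$$
\sum\phi_n\le L,\qquad\sum|\phi_n'|\le2L\|d\|,\qquad\sum|\phi_n''|\le L\|d\|^2.
$$
Hence $0\le\widehat\phi\le L$, and all partial sums of the series satisfy \eqref{second} with one constant $M$. The same is then true of $\widehat\phi$. Finally, \eqref{tail} holds with
$$
\Theta(\rho):=\sum_{n<N}\chi\big(\rho+|z_n|^2+\cdots+|z_{N-1}|^2\big)\phi(z_n),
$$
which is nonincreasing because $\phi\ge0$.
\end{proof}

\begin{lemma}\label{le1}
There is $g_1\in\mathcal S$ all of whose steps, from any point of $X$, belong to $Y$.
\end{lemma}
\begin{proof}
The form $5\langle e,\zeta\rangle^2-|\zeta|^2$ is at least $|\zeta|^2/4$ on the closure of $K$. Multiplying it by a smooth cutoff function of $\zeta/|\zeta|$, we obtain a function $\phi\ge0$ that agrees with it on $K$, is positively homogeneous of degree two, and is smooth off the origin. Its gradient is Lipschitz. Put $g_1:=\widehat\phi$.

Let $z$ be a step from $x$, and choose $N$ with $\rho_N(z)<1$. Suppose that $z_n\in K$ for three indices $n\ge N$. The vectors $d\in X$ supported on these indices and satisfying $d_n\perp e$ form a three-dimensional space. It contains a unit vector $d$ orthogonal to both $z$ and $x$. For $w:=z+sd$ and small $s>0$, we have
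$$
\|w-x\|^2=\|z-x\|^2+s^2,\qquad\rho_N(w)=\rho_N(z)+s^2,
$$
and $\sum_{n\ge N}\phi(w_n)=\sum_{n\ge N}\phi(z_n)-s^2$. Since $\Theta$ is nonincreasing, \eqref{tail} gives $g_1(w)\le g_1(z)-s^2$. This contradicts \eqref{step}.
\end{proof}

\begin{lemma}\label{le2}
There is $g_2\in\mathcal S$ all of whose steps from points of $Y$ belong to $Z$.
\end{lemma}
\begin{proof}
Let $\zeta^+$ be the coordinatewise positive part of $\zeta\in\R^2$. Put $\phi(\zeta):=|\zeta^+|^2$ and $g_2:=\widehat\phi$. Let $z$ be a step from $x\in Y$, choose $N$ with $\rho:=\rho_N(z)<1$, and take $\Theta$ from Lemma~\ref{lecut}. Test \eqref{step} with $z-se^j$ for small $s>0$, and let $j\to\infty$. As $\phi(-se)=0$, we get $\Theta(\rho)\le\Theta(\rho+s^2)+b_0s^2/2$. Thus $-b_0\le2\Theta'(\rho)\le0$. By Proposition~\ref{prstep}(b) and \eqref{tail}, there is $\mu\in[0,b_0]$ such that
$$
\mu x_n=2z_n^++\nu z_n\quad\mbox{for all }n\ge N,\qquad\mbox{where }\nu:=\mu+2\Theta'(\rho)\in[-b_0,b_0].
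$$
Let $n\ge N$ and $\langle e,z_n\rangle>0$. Then $r:=|z_n^+|>0$, $|z_n|\le\sqrt2\,r$, and $\langle e,z_n^+\rangle\ge r/\sqrt2$. Consequently,
$$
\langle e,\mu x_n\rangle\ge\sqrt2(1-b_0)r>1.3\,r,\qquad|\mu x_n|\le(2+\sqrt2\,b_0)r<2.1\,r.
$$
Hence $\mu>0$ and $x_n\in K$. Since $x\in Y$, this happens for only finitely many $n$.
\end{proof}

\begin{lemma}\label{le0}
There is a bounded, Lipschitz, and G\^ateaux differentiable function $g_0$ all of whose steps, from any point of $X$, belong to $Z$.
\end{lemma}
\begin{proof}
The function
$$
\kappa(y):=\max_{\|v\|\le1}\Big\{\langle v,y\rangle-\frac12\sum_{n\ge1}2^{-n}|v_n|^2\Big\}
$$
is convex and $1$-Lipschitz, with $\kappa(0)=0$ and $\kappa(y)\ge(\|y\|-\frac14)_+$. Its subgradients at $y$ are the maximizers $v$, and there is exactly one by weak compactness and strict concavity. Hence $\kappa$ is G\^ateaux differentiable. An interior maximizer satisfies $y_n=2^{-n}v_n$, so
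\begin{equation}\label{cube}
\|\nabla\kappa(y)\|<1\quad\Longrightarrow\quad|y_n|\le2^{-n}\ \mbox{ for all }n.
\end{equation}
The points $c\in X$ with $c_n=-2^{-n}e$ for all large $n$ are dense in $X$. Let $C$ be a maximal set of such points with mutual distances at least $3$. Every point of $X$ is then at distance less than $4$ from some point of $C$. Take a smooth nondecreasing function $\beta$ with $\beta(s)=s-1$ for $s\le1/2$ and $\beta(s)=0$ for $s\ge3/4$, and put
$$
g_0(z):=\sum_{c\in C}\beta\big(\kappa(z-c)\big).
$$
The terms vanish outside the balls $B(c,1)$, whose mutual distances are at least $1$. Thus $g_0$ has the stated regularity and equals $-1$ on $C$.

Let $z$ be a step from $x$. Testing \eqref{step} with a point of $C\cap B(x,4)$ gives
$$
g_0(z)\le-1+\frac{b_0}{2}\big(16-\|z-x\|^2\big)_+<-\frac12.
$$
Hence $g_0=\kappa(\cdot-c)-1$ near $z$ for some $c\in C$. If $\|z-x\|\ge4$, then $\kappa(z-c)=0$, and so $\nabla\kappa(z-c)=0$. Otherwise $\|\nabla\kappa(z-c)\|\le4b_0<1$ by Proposition~\ref{prstep}(b). In both cases \eqref{cube} yields $\langle e,z_n\rangle\le\langle e,c_n\rangle+2^{-n}=0$ for all large $n$.
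\end{proof}

\subsection{Unconstrained case}

We now show that Theorems~\ref{th1} and~\ref{th2} cannot be improved by a single step, even at a single initial point.

\begin{theorem}\label{thneg}
Let $\dim\HH=\infty$, $\Omega=\HH$, and $m\ge1$. Each of the following assertions holds for $F=(f,\ldots,f)$ with a suitable positive, bounded, and Lipschitz function $f$ that has no limiting or Clarke critical points.
\begin{itemize}
\item[(i)] $f$ is G\^ateaux differentiable, and $E_2=\emptyset$ for all parameters.
\item[(ii)] $f$ is of class $C^1$, and $E_3=\emptyset$ for all parameters. Moreover, given a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)/s\to\infty$ as $s\downarrow0$, one can arrange that
$$
\|\nabla f(x)-\nabla f(\bar x)\|\le{\rm const}\cdot\omega(\|x-\bar x\|)\quad\mbox{for all }x,\bar x\in\HH.
$$
\item[(iii)] $\nabla f$ is Lipschitz, and $E_3=\emptyset$ for all parameters with $\lambda_0,\lambda_1,\lambda_2\le b$, where $b>0$ is any number given in advance.
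\end{itemize}
\end{theorem}
\begin{proof}
In case (i), put $p:=2$ and $(h_1,h_2):=(g_0,g_3)$. In the other cases, put $p:=3$ and $(h_1,h_2,h_3):=(g_1,g_2,g_3)$. By Lemmas~\ref{le3} and \ref{le1}--\ref{le0},
\begin{equation}\label{nochain}
\begin{array}{c}
\mbox{there are no }v^0,\ldots,v^p\in X\mbox{ such that}\\
v^i\mbox{ is a step of }h_i\mbox{ from }v^{i-1}\mbox{ for }i=1,\ldots,p.
\end{array}
\end{equation}
For $j\ge1$, let $L_j:=j$ in cases (i) and (ii), and $L_j:=b/b_0$ in case (iii). The rest of the proof has three steps.\\[0.5ex]
{\it Step}~1 ({\em Construction}) Identify $\HH$ with an orthogonal sum
$$
\R\oplus(X\oplus X\oplus\cdots)\oplus\HH',
$$
and write its points as $x=(t,(u_j)_{j\ge1},u')$. List all $p$-tuples of disjoint compact intervals with rational endpoints as $(J_{j,1},\ldots,J_{j,p})$, $j\ge1$, so that each tuple occurs infinitely often. For each $j$, choose smooth functions $\eta_{j,1},\ldots,\eta_{j,p}:\R\to[0,1]$ with disjoint compact supports and with $\eta_{j,i}=1$ on $J_{j,i}$. For numbers $\delta_j>0$, define
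$$
T_j(t,v):=L_j\delta_j^2\sum_{i=1}^p\eta_{j,i}(t)\,h_i(v/\delta_j),\qquad f(x):=3-\arctan t+\sum_{j\ge1}T_j(t,u_j).
$$
For fixed $j$, the five functions $T_j$, $\partial_tT_j$, $\partial_t^2T_j$, $\nabla_vT_j$, and $\partial_t\nabla_vT_j$ vanish for $t$ outside a fixed compact set and tend to zero uniformly as $\delta_j\downarrow0$. Choose $\delta_j$ so small that each is bounded in norm by $2^{-j-1}/(1+t^2)$. In case (ii), require also that $\omega(s)\ge2^jjs$ for $0\le s\le2\delta_j$.\\[0.5ex]
{\it Step}~2 ({\em Regularity}) The series defining $f$ and the series of its gradients converge uniformly. Hence $f$ is positive, bounded, Lipschitz, and G\^ateaux differentiable, and it is $C^1$ if $p=3$. Moreover,
\begin{equation}\label{clock}
\partial_tf(x)\le-\frac1{2(1+t^2)}.
\end{equation}
The right-hand side is continuous, so the same bound holds for the $t$-component of every limiting or Clarke subgradient. Thus there are no critical points.

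Let $p=3$, and let $M$ bound the norms and the Lipschitz constants of the $\nabla h_i$. The function $\partial_tT_j$ is $2^{-j}$-Lipschitz, the mapping $\nabla_vT_j$ is $2^{-j}$-Lipschitz in $t$, and
$$
\|\nabla_vT_j(t,v)-\nabla_vT_j(t,\bar v)\|\le ML_j\min\{\|v-\bar v\|,2\delta_j\}.
$$
Since the copies of $X$ are orthogonal, it follows that
$$
\|\nabla f(x)-\nabla f(\bar x)\|\le3\|x-\bar x\|+M\Big(\sum_{j\ge1}L_j^2\min\{\|u_j-\bar u_j\|,2\delta_j\}^2\Big)^{1/2}.
$$
In case (iii), this shows that $\nabla f$ is Lipschitz. In case (ii), we have $j\min\{s,2\delta_j\}\le2^{-j}\omega(s)$ for all $s\ge0$, so the right-hand side is at most $3s+M\omega(s)$ with $s=\|x-\bar x\|$. The required estimate follows because $\nabla f$ is bounded and $\min\{s,1\}\le{\rm const}\cdot\omega(s)$.\\[0.5ex]
{\it Step}~3 ({\em Absence of runs}) Suppose that $x^0,\ldots,x^p$ is a run. In cases (i) and (ii), put $b:=\max\{\lambda_0,\ldots,\lambda_{p-1}\}$. By Proposition~\ref{prstep}(a), each $x^i$ with $i\ge1$ is a $b$-step of $f$ from $x^{i-1}$, and we use only this property. Let $t_i$ and $u_j^i$ be the coordinates of $x^i$. Proposition~\ref{prstep}(b) and \eqref{clock} give $t_0<t_1<\cdots<t_p$. Hence there is $j$ such that $L_j\ge b/b_0$ and $t_i\in J_{j,i}$ for $i=1,\ldots,p$.

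Put $v^i:=u_j^i/\delta_j$. Test \eqref{step} for $x^i$ with the point obtained from $x^i$ by replacing $u_j^i$ with $\delta_jv$, where $v\in X$ is arbitrary. After division by $L_j\delta_j^2$, we obtain
$$
h_i(v^i)\le h_i(v)+\frac{b}{2L_j}\big(\|v-v^{i-1}\|^2-\|v^i-v^{i-1}\|^2\big)_+.
$$
Thus $v^i$ is a step of $h_i$ from $v^{i-1}$ for $i=1,\ldots,p$, contrary to \eqref{nochain}.
\end{proof}

\begin{remark}
By Remark~\ref{reasy}, the condition on $\omega$ in {\rm(ii)} cannot be relaxed to allow $\omega(s)=s$, and the bound $b$ in {\rm(iii)} cannot be dropped. If $\omega(s)=s\log(1/s)$ for small $s$, the gradient in {\rm(ii)} is H\"older continuous of every order less than one. By Osgood's theorem in Banach spaces (see \cite{Sh}), the equation $\dot x=-\nabla f(x)$ then has a unique global solution from every point. Nevertheless, its minimizing movement scheme cannot take three steps from any point with any time steps.
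\end{remark}

The above examples have no minimizers, but this is not the cause of the failure. The convergence analysis in \cite{B24} assumes {\em $\R^m_+$-completeness}: every decreasing sequence of values of $F$ starting at $F(x^0)$ is bounded from below by a value of $F$. This holds whenever the objectives have a common minimizer, and it does not help.

\begin{corollary}
In cases {\rm(i)} and {\rm(ii)} of Theorem~\ref{thneg}, there is a nonconstant function $\tilde f$ with the same regularity that attains its minimum and has no other critical points than its global minimizers, and such that the following holds. For $F=(\tilde f,\ldots,\tilde f)$ and all parameters, the set $E_2$, respectively $E_3$, is exactly the set of global minimizers.
\end{corollary}
\begin{proof}
Put $\tilde f:=\vartheta\circ f$, where $\vartheta$ is smooth, $\vartheta=1$ on $(-\infty,3]$, and $\vartheta'>0$ on $(3,\infty)$. The function $f$ takes values on both sides of $3$. The minimizers of $\tilde f$ form the set $\{f\le3\}$ and admit constant runs, and by \eqref{clock} there are no other critical points.

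Let $f(x)>3$ and $z\in S_k(x)$. If $f(z)\le3$, then $\nabla\tilde f(z)=0$ and $\tilde f(z)<\tilde f(x)$. For small $s>0$, the point $z+s(x-z)$ would then be feasible and strictly better than $z$ in every component of the subproblem. Hence $f(z)>3$, and there is $c>0$ with $\vartheta(f(z))-\vartheta(a)\ge c(f(z)-a)$ for all $a\in[0,f(z)]$. As $z$ is a $\lambda_k$-step of $\tilde f$ from $x$, it is a $(\lambda_k/c)$-step of $f$ from $x$. A run of $p$ steps from a nonminimizer would thus consist of $b$-steps of $f$ for some $b$, which Step~3 above excludes.
\end{proof}

\subsection{Constrained case}

Finally, we show that the assumption $\Omega=\HH$ in Theorems~\ref{th2} and~\ref{thinf} cannot be traded for more smoothness.

\begin{theorem}\label{thcon}
Let $\dim\HH=\infty$, $m\ge1$, and $b>0$. There are a nonempty closed convex set $\Omega\subset\HH$ and a positive bounded function $f\in C^\infty(\HH)$, without critical points relative to $\Omega$, such that $E_2=\emptyset$ for $F=(f,\ldots,f)$ and all parameters with $\lambda_0,\lambda_1\le b$.
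\end{theorem}
\begin{proof}
We follow the scheme of the preceding proof with simpler blocks.\\[0.5ex]
{\it Step}~1 ({\em Blocks}) In $X':=\R\oplus\ell_2$, put
$$
D:=\{(s,y):\|y\|\le s\le1\},\qquad h_1(s,y):=s,\qquad h_2(s,y):=-\sum_{n\ge1}a_ny_n^2.
$$
If $z=(s,y)$ is a step of $h_1$ from $x$ in $D$, then testing \eqref{step} with $w=0$ gives $s\le b_0\|x\|\|z\|\le2b_0s$. Hence $z=0$. On the other hand, $h_2$ has no step $z=(s,y)$ from $0$ in $D$. If $y\ne0$, shifting $y$ to the right preserves $\|z\|$ and decreases $h_2$. If $y=0$, then $w=(1,(1,0,0,\ldots))$ violates \eqref{step}.\\[0.5ex]
{\it Step}~2 ({\em Construction}) Write the points of $\HH$ as $x=(t,(u_j)_{j\in\mathbb Z},u')$ with $u_j\in X'$. Choose a strictly increasing sequence $(\theta_j)_{j\in\mathbb Z}$, unbounded in both directions, such that every interval
$$
\Big[t-\frac1{2b(1+t^2)},\,t\Big]
$$
contains two of its terms. Let $\eta_j:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\theta_j]$ and to $1$ on $[\theta_{j+1},\infty)$. Put
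$$
T_j(t,v):=\frac{b\,\delta_j^2}{b_0}\Big((1-\eta_j(t))\,h_1(v/\delta_j)+\eta_j(t)\,h_2(v/\delta_j)\Big),
$$
where $\delta_j\in(0,2^{-|j|}]$ is so small that $|T_j|$ and $(1+t^2)|\partial_tT_j|$ are at most $2^{-|j|-3}$ on $\R\times\delta_jD$. Define
$$
\Omega:=\{x:u_j\in\delta_jD\mbox{ for all }j\},\qquad f_0(x):=3-\arctan t+\sum_{j\in\mathbb Z}T_j(t,u_j).
$$
For $t$ in a bounded interval, all but finitely many terms equal $(b/b_0)\delta_jh_1(u_j)$ if $j>0$, or $(b/b_0)h_2(u_j)$ if $j<0$. These add up to a continuous linear form plus a continuous quadratic form, so $f_0\in C^\infty(\HH)$. On $\Omega$ we have $1\le f_0\le5$. Composing $f_0$ with a positive bounded smooth function that is the identity on $[1,5]$, we obtain $f$ with $f=f_0$ on $\Omega$. The set $\Omega$ is invariant under translations in $t$, and \eqref{clock} holds on it. Thus there are no critical points.\\[0.5ex]
{\it Step}~3 ({\em Absence of runs}) Let $x^0,x^1,x^2$ be a run. Varying only the coordinate $t$ in \eqref{step}, we deduce from Proposition~\ref{prstep} and \eqref{clock} that
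$$
t_2-t_1\ge\frac1{2b(1+t_2^2)}.
$$
Hence $t_1\le\theta_j<\theta_{j+1}\le t_2$ for some $j$. Put $v^i:=u_j^i/\delta_j$ and vary only the coordinate $u_j$. As before, $v^1$ is a step of $h_1$ from $v^0$ in $D$, and $v^2$ is a step of $h_2$ from $v^1$ in $D$. This contradicts Step~1.
\end{proof}

\end{document}
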